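\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem,microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\best}{best}

\title{\bfseries Fast Dynamic Programming in Bounded-Treewidth Graphs in the MPC Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic algorithm that solves \emph{dynamic programming problems} in $n$-vertex graphs of treewidth at most $k$ in $O(\log D_{k-1})$ rounds of massively parallel computation (MPC), for all constants $k\ge1$ and $0<\delta<1$. It uses $O(n^\delta)$ words per machine and $O(n)$ words in total. Here $D_f$ is the largest diameter of a component that can remain after deleting at most $f$ vertices, so $D_0$ is the usual diameter $D$. The input is a list of edges, and no tree decomposition has to be supplied.

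The algorithm applies to dynamic programs with tables of $O(1)$ words. These include maximum weight independent set, Steiner tree, and every other linear optimization problem expressible in monadic second-order logic, with weights of $O(\log n)$ bits. It also finds a tree decomposition of optimum width.

Gupta et al.\ [SPAA'23] obtained $O(\log D)$ rounds in trees, which is our bound for $k=1$, and asked whether their approach extends to bounded treewidth. Our answer has two parts:
\begin{enumerate}
\item It extends to every constant $k$, with $D_{k-1}$ in place of $D$. If the degrees are also bounded, the running time is again $O(\log D)$.
\item Under the $2$-cycle conjecture, the index $k-1$ is the smallest possible. For every $k\ge2$, maximum weight independent set cannot be solved in $o(\log n)$ rounds in graphs of treewidth at most $k$ with $D\le D_{k-2}\le2$.
\end{enumerate}
\end{abstract}

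\section{Introduction}

This work gives a framework for massively parallel computation in \emph{graphs of bounded treewidth}. Typical tasks that it handles in such graphs are:
\begin{itemize}[noitemsep]
\item Exact optimization under local constraints (independent set, dominating set, matching).
\item Exact optimization under global constraints (Steiner tree, feedback vertex set, cheapest Hamiltonian cycle).
\item Deciding a fixed property in monadic second-order logic (MSO), such as $3$-colorability.
\item Computing the treewidth and a tree decomposition of that width.
\end{itemize}

\subsection{Setting: MPC Model}

We use the low-space MPC model \cite{KSV10} with linear total memory. There are $O(n^{1-\delta})$ machines, each holding $O(n^\delta)$ words of $O(\log n)$ bits. In a round, a machine computes arbitrarily within its memory and then exchanges $O(n^\delta)$ words with the other machines. The running time is the number of rounds.

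The input graph $G=(V,E)$ is an arbitrarily distributed list of vertices and edges, each with $O(1)$ words of data. It may be disconnected and may have arbitrary degrees. We are promised that its treewidth is at most a known constant $k\ge1$, so it has at most $kn$ edges. Hidden constants depend on $k$, $\delta$, and the problem being solved. In running times, $\log x$ stands for $\log_2\max\{x,2\}$.

\subsection{Prior Work: Dynamic Programming in Trees}

Gupta, Latypov, Maus, Pai, S\"arkk\"a, Studen\'y, Suomela, Uitto, and Vahidi \cite{Gupta23} solve dynamic programming problems in trees of diameter $D$ deterministically in $O(\log D)$ rounds. Their work builds on the forest algorithms of Balliu et al.\ \cite{Balliu23} and improves the randomized $O(\log n)$ bound of Bateni et al.\ \cite{Bateni18}. They first compute a \emph{hierarchical clustering} with $O(1)$ layers, after which each problem takes $O(1)$ rounds.

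They leave open whether such a clustering can be computed efficiently in graphs of bounded treewidth, and whether it would still support constant-round dynamic programming. The general MPC bounds for these graphs that we know of come from simulating other models, and they are at least logarithmic in $n$. For example, the linear-work PRAM algorithms of Bodlaender and Hagerup \cite{BH98} decide MSO properties in $O(\log n)$ time and construct an optimum-width tree decomposition in $O(\log^2n)$ time. The logspace algorithms of \cite{EJT10} give $O(\log n)$ rounds with polynomial total memory.

\subsection{Key New Contributions: From Trees to Bounded Treewidth}

Outside trees, the diameter says little about the difficulty of dynamic programming: one universal vertex brings it down to $2$ and raises the treewidth by at most one. We therefore use a version of the \emph{fault diameter} \cite{KK87} in which the deletions may disconnect the graph:
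\[
D_f(G)=\max\{\operatorname{diam}(C) : X\subseteq V,\ |X|\le f,\ C\text{ is a component of }G-X\}.
\]
We write $D_f=D_f(G)$ and $D=D_0$. In a forest, $D_f=D$ for all $f$. Our main result answers both questions of \cite{Gupta23}.

\begin{theorem}\label{thm:main}
Fix $k\ge1$ and $0<\delta<1$. There is a deterministic MPC algorithm with $O(n^\delta)$ local and $O(n)$ total memory that computes a hierarchical clustering (Definition~\ref{def:hc}) of any graph of treewidth at most $k$ in $O(\log D_{k-1})$ rounds, without knowing $D_{k-1}$. Given the clustering, any DP problem (Definition~\ref{def:dp}) can be solved in $O(1)$ rounds.
\end{theorem}

Table~\ref{tab:bounds} lists some special cases. In Section~\ref{sec:applications} we derive the same bounds for MSO optimization and for optimum-width tree decompositions.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Graph family & Rounds & Reference\\
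\midrule
Trees & $O(\log D)$ & \cite{Gupta23}\\
\midrule
Treewidth $\le k$ & $O(\log D_{k-1})$ & this work\\
\quad with maximum degree $\Delta$ & $O(\log D+\log\Delta)$ & this work\\
\quad with no induced path longer than $\ell$ & $O(\log\ell)$ & this work\\
Bounded treedepth & $O(1)$ & this work\\
\bottomrule
\end{tabular}
\caption{Deterministic algorithms with linear total memory, for constant $k$. The third row uses Lemma~\ref{lem:faults}. The fourth holds because a shortest path of $G-X$ is induced in $G$. The last holds because bounded treedepth bounds both the treewidth and the length of paths.}
\label{tab:bounds}
\end{table}

The \emph{$2$-cycle conjecture} (see \cite{RVW18,GKU19}) asserts that for constant $\delta<1$, no $o(\log n)$-round algorithm tells one $n$-cycle from two $n/2$-cycles, even with randomness and polynomially many machines. Under this conjecture, $\Omega(\log D)$ rounds are needed for locally checkable problems in forests, for diameter bounds between $\Omega(\log n)$ and $n^{o(1)}$ \cite{Balliu23}. So the logarithmic dependence in Theorem~\ref{thm:main} is conditionally optimal. We show that the number of deleted vertices is conditionally optimal as well.

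\begin{theorem}\label{thm:lower}
Assume the $2$-cycle conjecture and fix $k\ge2$. No MPC algorithm finds a maximum-weight independent set in $o(\log n)$ rounds in all graphs of treewidth at most $k$ with $D_{k-2}\le2$, even with randomness and polynomially many machines.
\end{theorem}

\subsection{Three-Step Approach}

Let $R$ be a sufficiently large multiple of $D_{k-1}+1$; we find such a value by guessing.
\begin{enumerate}
\item We \textbf{make room}. A \emph{small step} takes $O(1)$ rounds and reduces the number of clusters by a constant factor. After $O(\log R)$ small steps, we have $R^c$ words of memory per cluster, for a constant $c$ of our choice.
\item We \textbf{finish the clustering}. A \emph{large step} takes $O(\log R)$ rounds and reduces the number of clusters by a factor $n^{\Omega(1)}/R^{O(1)}$. Either $O(1)$ large steps suffice, or $R$ is so large that we can afford to use small steps throughout.
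\item We \textbf{run the dynamic program}, once up and once down the layers.
\end{enumerate}
Most of the work is in the large step. It has to find separators that cut off pieces of polynomial size, although it can store only $R^{O(1)}$ words per cluster and has no rooted decomposition to follow.

\subsection{Hierarchical Clustering}

Our clusters are sets of edges, which lets a vertex of high degree be shared by many clusters. We add a loop at every vertex to carry its input and output, and from now on $E$ includes these loops. The \emph{boundary} $\partial A$ of $A\subseteq E$ consists of the vertices incident with both $A$ and $E\setminus A$. Let $\lambda(A)=|\partial A|$. A \emph{split} of $A$ is a partition $(A_1,A_2)$ of $A$ with $\lambda(A_1)<\lambda(A)$ and $\lambda(A_2)<\lambda(A)$. As in \cite{Korhonen25}, a set with no split is \emph{well-linked}.

\begin{definition}\label{def:hc}
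A \emph{hierarchical clustering} is a sequence of partitions $\cP_0,\dots,\cP_L$ of $E$, called \emph{layers}, with $L=O(1)$. Their members, called \emph{clusters}, satisfy the following.
\begin{enumerate}[noitemsep]
\item The clusters of $\cP_0$ are the single edges, and $\cP_L=\{E\}$.
\item Each cluster of $\cP_{i+1}$ is a union of at most $n^\delta$ clusters of $\cP_i$, its \emph{children}.
\item Each cluster is well-linked and has at most $3k+3$ boundary vertices.
\end{enumerate}
A cluster is stored as an identifier, its boundary, and a pointer to its parent.
\end{definition}

The clusters of \cite{Gupta23} are vertex sets of a rooted tree with at most two boundary edges. So for $k=1$ we obtain their bounds on rounds, memory, and layers, with clusters of a different shape.

\subsection{Dynamic Programming Problems}

We adapt the definition of \cite{Gupta23} to these clusters.

\begin{definition}\label{def:dp}
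A \emph{DP problem} is a problem for which every cluster can be given a \emph{table} and a \emph{label}, each of $O(1)$ words, by rules of the following form.
\begin{enumerate}[noitemsep]
\item The table of a single edge is computed from its input and the inputs of its endpoints.
\item The table of a cluster is computed from the tables of its children.
\item The label of $E$ is computed from its table.
\item The labels of the children of a cluster are computed from its label and their tables.
\end{enumerate}
The rules may read the boundaries of the clusters involved, and they use space linear in the size of their input. For every hierarchical clustering, the labels of the single edges must encode a correct solution.
\end{definition}

\subsubsection{Example: Maximum-Weight Independent Set}

Let $G_A$ be the subgraph formed by the edges of $A$ and their endpoints. For each $S\subseteq\partial A$, the table of $A$ holds the largest weight of an independent set of $G_A$ that meets $\partial A$ exactly in $S$. Loops impose no constraint, and a vertex contributes its weight only if its loop is in $A$. To combine tables, maximize the sum of the children's entries over all consistent choices on their boundaries. The label of $A$ is the set $S$ used by the solution, and it is passed down by taking a maximizing choice. At a loop, the label also records whether its vertex is selected.

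\subsection{Further Discussion on Related Work}

\paragraph{Balliu, Latypov, Maus, Olivetti, and Uitto.}
We take two ideas from \cite{Balliu23}: shrinking the input by a power of the diameter to free memory, and guessing the diameter along a doubly exponential sequence. Their way of exploring a forest relies on the fact that different neighbors of a vertex lead to disjoint subtrees. We replace it with the procedures of Section~\ref{sec:large}.

\paragraph{Korhonen.}
Hierarchies of well-linked edge sets, with an extra edge for each vertex, underlie the dynamic treewidth data structure of \cite{Korhonen25}. Lemma~\ref{lem:wl} collects known properties of such sets; we include the short proofs. They allow us to compress the graph many times while keeping both the treewidth and the fault diameter under control.

\paragraph{Other Related Work.}
Our small step follows the parallel reduction method of \cite{BH98}, derandomized in the standard way \cite{Luby93,CC22}. Lemma~\ref{lem:protrusion} is a standard protrusion decomposition \cite{FLMS12,Kim16}. Lemma~\ref{lem:height} is a relative of the bound on weak coloring numbers in \cite{GKRSS18}. Assigning each vertex to the top-ranked center near it is familiar from \cite{CKR05}, where the ranks are random. We rank by ball sizes and repeat the choice a constant number of times.

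Andoni, Stein, and Zhong \cite{ASZ19} use a different strengthening of the diameter for biconnectivity. They also show conditional hardness at constant diameter, and our lower bound uses the same device of adding universal vertices to cycles. MSO problems have been studied in the CONGEST model for bounded treewidth \cite{JLMT} and bounded treedepth \cite{FFMRT24}. Constant-round MPC algorithms are known for several problems in planar graphs, if a drawing is part of the input \cite{CZ23}.

\section{Preliminaries}\label{sec:prelim}

We assume that $n$ exceeds a suitable constant. We write $N(W)$ for the set of neighbors of $W$ outside $W$, and $B_J(v,r)$ for the set of vertices within distance $r$ of $v$ in a graph $J$. The following constants are used throughout:
\[
b=3k+3,\qquad w=4b,\qquad q=2w+2,\qquad \kappa=2^{bq}.
\]

\paragraph{Primitives.}
Sorting and prefix sums take $O(1)$ deterministic rounds with linear memory \cite{Goodrich99,GSZ11}. Hence in $O(1)$ rounds we can remove duplicate records, take a sum or maximum over all records with the same key, and copy a value to all records with the same key. We can also place groups of $O(n^\delta)$ records so that each group is on one machine. If a group is about to generate $O(n^\delta)$ new records, we first count them and then place the group with that much room reserved. In particular, we always detect that a memory bound would be exceeded before it happens.

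\paragraph{Treewidth.}
We use the following standard facts about a graph of treewidth at most $j$ with $\nu$ vertices; see \cite[Chapter~7]{Cygan15} for background.
\begin{enumerate}[label=(T\arabic*),noitemsep]
\item Its minors have treewidth at most $j$. In particular, $K_{j+2}$ is not a minor.
\item It has a supergraph with a vertex order in which the later neighbors of each vertex form a clique of size at most $j$. Hence it has at most $j\nu$ edges and $2^j\nu+1$ cliques.
\item For each vertex set $W$ there are sets $V_1,V_2$ covering the vertices such that each edge lies inside $V_1$ or $V_2$, $|V_1\cap V_2|\le j+1$, and $|W\setminus V_i|\le2|W|/3$ for $i=1,2$.
\item For each $t\ge1$, one can delete $O(j\nu/t)$ vertices so that all components have at most $t$ vertices.
\item Each vertex set $W$ has a superset $W'$ of size at most $(2j+2)|W|$ such that every component left by deleting $W'$ has at most $2j+2$ neighbors. (Mark a bag for each vertex of $W$, close the marks under lowest common ancestors, and take the union of the marked bags.)
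\end{enumerate}
We also use that $\lambda$ is symmetric and submodular, so for all $A,U\subseteq E$,
\begin{equation}\label{eq:submod}
\lambda(U\cup A)+\lambda(U\cap A)\le\lambda(U)+\lambda(A),\qquad
\lambda(U\setminus A)+\lambda(A\setminus U)\le\lambda(U)+\lambda(A).
\end{equation}

\paragraph{Fault diameter.}
Our analysis deletes more than $k-1$ vertices. The next lemma shows that this costs only a constant factor.

\begin{lemma}\label{lem:faults}
For $f\ge k$ we have $D_f\le k\binom fk(2D_{k-1}+1)$. If $G$ has maximum degree $\Delta\ge1$, then also $D_f\le f\Delta(2D+1)$ for all $f\ge1$.
\end{lemma}
\begin{proof}
Let $d=D_{k-1}$, let $|X|\le f$, and consider a shortest path of $G-X$ of length $\ell\ge2d+1$. Let $v_0,v_1,\dots$ be its vertices at positions $0,2d+1,2(2d+1),\dots$. There are more than $\ell/(2d+1)$ of them. The balls $B_i=B_{G-X}(v_i,d)$ are disjoint and connected, and consecutive ones are joined by an edge of the path.

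Put $X_i=X\cap N(B_i)$. The ball of radius $d$ around $v_i$ in $G-X_i$ is still $B_i$, and it misses an end of the path. So $G-X_i$ has a component of diameter greater than $d$, which forces $|X_i|\ge k$.

Suppose there are more than $k\binom fk$ balls. Then some $k$-element set $Y$ is contained in $k+1$ of the sets $X_i$. Contracting the chain of balls gives a path on $k+1$ vertices, each adjacent to all of $Y$. Contract its first $k-1$ vertices into distinct vertices of $Y$. Now $Y$ is a clique, and with the two remaining path vertices it forms $K_{k+2}$. This contradicts (T1) and proves the first bound.

For the second bound, take $d=D$ instead. Then each $X_i$ is nonempty, so each of the disjoint balls contains a neighbor of $X$. Hence there are at most $f\Delta$ balls.
\end{proof}

\section{Representing a Layer}

Throughout the algorithm we hold a partition $\cP$ of $E$ into well-linked clusters. Initially these are the single edges. We work only with the \emph{incidence graph} $I=I(\cP)$. Its \emph{nodes} are the clusters of $\cP$ and their boundary vertices, and each cluster $A$ is adjacent to the vertices of $\partial A$. This section shows that $I$ inherits the relevant properties of $G$, regardless of how many steps it took to produce $\cP$.

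\subsection{Well-Linked Clusters}

\begin{lemma}\label{lem:wl}
Let $A$ be well-linked, and let $U$ be a union of clusters of $\cP$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item We have $\lambda(A)\le b$.
\item Any two vertices of $\partial A$ are joined by a path in $G_A$ with no inner vertex in $\partial A$.
\item If $U$ has a split, then it has a split into unions of clusters. Hence $U$ can be partitioned into at most $2^{\lambda(U)}$ well-linked unions of clusters.
\item If $\lambda(U)\le2b$ and $U$ contains at least two clusters, then $U$ can be divided into two nonempty unions of clusters, each with at most $2b$ boundary vertices.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Apply (T3) to $G$ and $W=\partial A$, and partition $A$ into sets $A_1,A_2$ with $A_i$ inside $V_i$. A vertex of $\partial A_i$ lies in $V_1\cap V_2$ or in $W\setminus V_{3-i}$. So $\lambda(A_i)\le k+1+2\lambda(A)/3$, and we would have a split if $\lambda(A)>3k+3$.

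(b) Consider the equivalence relation on $A$ generated by sharing an endpoint outside $\partial A$. If distinct $x,y\in\partial A$ are not joined as claimed, then no class is incident with both. Let $A_1$ be the union of the classes incident with $x$. Then $\partial A_1\subseteq\partial A\setminus\{y\}$ and $\partial(A\setminus A_1)\subseteq\partial A\setminus\{x\}$, which is a split.

(c) Let $(U_1,U_2)$ be a split that cuts a cluster $A'$. Since $A'$ is well-linked, we may assume $\lambda(A'\cap U_1)\ge\lambda(A')$. As $A'\setminus U_2=A'\cap U_1$, the inequalities \eqref{eq:submod} give $\lambda(U_1\cup A')\le\lambda(U_1)$ and $\lambda(U_2\setminus A')\le\lambda(U_2)$. So we can move all of $A'$ to $U_1$, and repeat until no cluster is cut. For the second claim, split recursively; the recursion has depth at most $\lambda(U)$.

(d) If $\lambda(U)>b$, use (a) and (c). Otherwise separate any one cluster from the rest.
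\end{proof}

If $\cP$ has $M$ clusters, then by (a) the graph $I$ has $\nu\le(b+1)M$ nodes and at most $bM$ edges.

\begin{lemma}\label{lem:incidence}
The graph $I$ has treewidth at most $w$, and $D_w(I)=O(D_{k-1}(G)+1)$. The hidden constant depends only on $k$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:wl}(d) recursively, starting from $E$. This gives a binary tree whose leaves are the clusters. Give a leaf $A$ the bag $\{A\}\cup\partial A$, and give a set that is divided into $U_1,U_2$ the bag $\partial U_1\cup\partial U_2$. A vertex $x$ occurs exactly in the bags that lie on a path between two leaves incident with $x$, and these form a subtree. So we have a tree decomposition of $I$ with bags of size at most $4b$.

Next let $X'$ be a set of nodes of $I$ that are all vertices of $G$, and let $x,y\notin X'$ be two more such nodes. If $x$ and $y$ are connected in $I-X'$, then by Lemma~\ref{lem:wl}(b) they are connected in $G-X'$, since the inner vertices of those paths are not nodes of $I$. Conversely, an $x$--$y$ path of length $\ell$ in $G-X'$ gives a walk of length at most $2\ell$ in $I-X'$: list the clusters that the path uses and the vertices at which it changes cluster. So the components of $I-X'$ have diameter at most $2D_{|X'|}(G)+2$.

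Finally let $X$ be any set of at most $w$ nodes. Obtain $X'$ by replacing each cluster in $X$ with its boundary, so that $|X'|\le bw$. The clusters in $X$ are isolated in $I-X'$. Hence $X'$ cuts a shortest path of $I-X$ into at most $bw+1$ subpaths, each of which is a shortest path of $I-X'$. Therefore $D_w(I)\le(bw+1)(2D_{bw}(G)+4)$, and Lemma~\ref{lem:faults} finishes the proof.
\end{proof}

\subsection{Merging Clusters}

A \emph{group} is a set $W$ of at most $n^\delta$ nodes of $I$ with $|N(W)|\le q$.

\begin{lemma}\label{lem:merge}
Given groups no two of which share a cluster, we can replace the clusters of each group by at most $\kappa$ well-linked unions of them, in $O(1)$ rounds and linear memory.
\end{lemma}
\begin{proof}
Let $U$ be the union of the clusters in a group $W$. A vertex of $\partial U$ is either in $N(W)$, or it is in $W$ and on the boundary of a cluster in $N(W)$. So $\lambda(U)\le bq$. Send the clusters of $W$ to one machine, with the degree in $I$ of each of their boundary vertices. A vertex is on the boundary of a union of clusters exactly if some but not all of its neighbors in $I$ belong to the union. The machine can therefore evaluate $\lambda$ on all unions inside $U$ and apply Lemma~\ref{lem:wl}(c).
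\end{proof}

We form groups by putting together components that have the same neighborhood.

\begin{lemma}\label{lem:protrusion}
Every node set $Y$ has a superset $Y'$ of size $O(|Y|)$ such that each component of $I-Y'$ has at most $q$ neighbors, and these components have only $O(|Y|+1)$ distinct neighborhoods. For each component $C$ of $I-Y$, the set $Y'\cap C$ can be computed in linear space from the edges incident with $C$.
\end{lemma}
\begin{proof}
Suppose $j$ components $C$ of $I-Y$ have more than $q$ neighbors, and let $e$ be the sum of their values $|N(C)|$. Contracting each of them to a node shows $2wj\le e\le w(|Y|+j)$, so $e\le2w|Y|$. For each such $C$, apply (T5) to the set $N(C)$ in the graph formed by the edges incident with $C$, using a tree decomposition found by \cite{Bodlaender96}. Adding the resulting sets to $Y$ gives $Y'$, and $|Y'|\le|Y|+qe$.

To count neighborhoods, start with the edgeless graph on $Y'$ and go through the components of $I-Y'$. If the neighborhood of a component contains two nodes that are not yet adjacent, join one such pair. The result is a minor of $I$. Each component either contributed an edge or has a clique as its neighborhood, so (T2) gives the bound.
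\end{proof}

\subsection{A Shallow Elimination Forest}\label{sec:forest}

The following structure is used only in the analysis. Order the nodes of $I$ as in (T2). For a node $a$, let $F_a$ be the component of $a$ in the subgraph of $I$ induced by $a$ and all earlier nodes. We call $a$ an \emph{ancestor} of every node of $F_a$, including $a$ itself. The \emph{top} of a connected set is its last node.
\begin{enumerate}[label=(F\arabic*),noitemsep]
\item A connected set with top $a$ is contained in $F_a$.
\item The sets $F_a$ are nested or disjoint. The ancestor relation is transitive, and of any two ancestors of a node, one is an ancestor of the other.
\item We have $|N(F_a)|\le w$, and $F_y\supsetneq F_a$ for each $y\in N(F_a)$.
\end{enumerate}
Only the size bound needs an argument. A node $y\in N(F_a)$ is later than $a$ and is joined to $a$ by a path whose inner nodes are earlier than $a$. In the supergraph of (T2) we can repeatedly bypass the earliest inner node. So $y$ is one of the at most $w$ later neighbors of $a$ there.

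\begin{lemma}\label{lem:height}
If $D_w(I)\le R$, then every node has at most $(R+1)^w$ ancestors.
\end{lemma}
\begin{proof}
Fix a node $v$. For each set $X\not\ni v$ of at most $w$ nodes, let $z_X$ be the top of the component of $v$ in $I-X$. Fix a shortest path $P_X$ from $v$ to $z_X$ in $I-X$; it has length at most $R$.

We encode an ancestor $a$ of $v$ as follows. Start with $X=\emptyset$ and maintain $X\subseteq N(F_a)$, so that the component of $v$ contains $F_a$. If $z_X=a$, stop. Otherwise $z_X$ is later than $a$, so $P_X$ leaves $F_a$ and contains a node of $N(F_a)\setminus X$. Record the position of this node on $P_X$ and add the node to $X$. By (F3) we stop after recording at most $w$ numbers from $\{1,\dots,R\}$. They determine the final $X$ and hence $a=z_X$.
\end{proof}

Let $S_t=\{a:|F_a|>t\}$. The maximal sets $F_a$ of size at most $t$ are the \emph{$t$-pieces}. They partition the nodes outside $S_t$, and by (F3) each $t$-piece $P$ has $N(P)\subseteq S_t$ and $|N(P)|\le w$. If every node has at most $h$ ancestors, then $\sum_a|F_a|\le h\nu$, and hence
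\begin{equation}\label{eq:heavy}
|S_t|\le h\nu/t.
\end{equation}

\section{Hierarchical Clustering}

We now describe the two kinds of steps. Each starts from a partition into $M>n^\delta$ well-linked clusters and changes it only through Lemma~\ref{lem:merge}.

\subsection{Small Steps}

\begin{lemma}\label{lem:small}
In $O(1)$ rounds and $O(M)$ words we can compute a partition into $(1-\Omega(1))M$ well-linked clusters, each a union of $O(1)$ old clusters.
\end{lemma}
\begin{proof}
Let $t$ be a large constant. A \emph{candidate} is a connected set of at most $t$ nodes of $I$ that contains a cluster and has at most $q$ neighbors. Its nodes have degree at most $t+q$. So each node is in $O(1)$ candidates, and we can list all candidates by exploring to depth $t$ through nodes of degree at most $t+q$.

Sort the candidates into lists by their neighborhoods. Those with neighborhood $X$ are components of $I-X$, and hence disjoint. Discard each list that contains at most $\kappa$ clusters in total. Cut every other list into \emph{bundles} of $\kappa+1$ candidates, adding the remainder to the last bundle; a shorter list forms a single bundle. The union of a bundle is a group with $O(1)$ nodes and more than $\kappa$ clusters.

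Apply (T4) and then Lemma~\ref{lem:protrusion} to obtain a set $Y'$. Every component of $I-Y'$ that contains a cluster is a candidate. So a cluster that is in no bundle belongs to $Y'$ or to one of $O(M/t+1)$ discarded lists. There are $O(\kappa(M/t+1))$ such clusters, with a hidden constant independent of $t$. For large $t$ this is at most $M/2$, so the number of bundles is $\beta=\Omega(M)$.

Two bundles \emph{conflict} if they share a cluster. Each bundle has at most $d$ conflicts, for a constant $d$ that we take to be a power of two. Mark the bundles pairwise independently with probability $1/d$, using a seed of $O(\log n)$ bits. Let $\Phi$ be the number of marked bundles minus the number of conflicting marked pairs. Its expectation is at least $\beta/d-(\beta d/2)/d^2=\beta/(2d)$.

We fix the seed in $O(1)$ blocks of $\lfloor(\delta/2)\log_2n\rfloor$ bits. For each value of the next block, every machine computes the conditional expectation of the terms of $\Phi$ that it holds. These vectors are summed along a tree of fan-in $n^{\delta/2}$, and the best value is kept. In the end $\Phi\ge\beta/(2d)$. Unmark one bundle from each conflicting marked pair, and apply Lemma~\ref{lem:merge} to the $\Omega(M)$ bundles still marked. Each of them loses at least one cluster.
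\end{proof}

\subsection{Large Steps}\label{sec:large}

Let $c=4w+2$ and $\tau=\lfloor n^{\delta/(200w)}\rfloor$.

\begin{lemma}\label{lem:large}
Given a power of two $R\ge\max\{2,D_w(I)\}$, we can compute in $O(\log R)$ rounds and $O(R^cM)$ words a partition into $O(R^cM/\tau)$ well-linked clusters, each a union of at most $n^\delta$ old clusters.
\end{lemma}

Throughout the proof we put $h=(4wR+1)^w$. By Lemma~\ref{lem:height}, every node has at most $h$ ancestors.

\subsubsection{High-Level Idea}

We would like each node to see its ball of radius $2R$, and we approach this by doubling the radius. There are two obstacles. First, the balls are too large in total to be stored separately. So nodes choose \emph{centers}, and all nodes with the same center share one copy of the union of their balls. Second, a single ball may outgrow a machine. So nodes \emph{vote} for separators that would make their balls small, and we set the popular nodes aside. Both procedures are analyzed with the forest of Section~\ref{sec:forest}, which the algorithm never computes. One last vote then breaks $I$ into small components, from which we form groups.

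\subsubsection{Choosing Centers}

Let $J$ be an induced subgraph of $I$, let $r\ge1$, and let $\cK$ be an indexed family of node sets of $J$, of \emph{size} $\|\cK\|=\sum_{K\in\cK}|K|$. Define
\[
p(v)=\sum_{K\in\cK:\,v\in K}|B_{J[K]}(v,r)|.
\]
Rank the nodes of $J$ by $p$, breaking ties by identifier, and let $\best(x,\rho)$ be the highest-ranked node of $B_J(x,\rho)$. Put $\pi(v)=\best(v,2r)$ and $m=2w+1$. The \emph{center} of $v$ is $g(v)=\pi^m(v)$, the result of applying $\pi$ to $v$ a total of $m$ times.

\begin{lemma}\label{lem:centers}
There are $O(rh^2\|\cK\|)$ distinct triples $(K,u,g(v))$ with $u\in K\in\cK$ and $v\in B_{J[K]}(u,r)$.
\end{lemma}
\begin{proof}
For a node set $W$, let $\mu(W)=\sum_{K\in\cK}|K\cap W|$. Then
\[
p(v)\le\mu(B_J(v,r))\qquad\text{and}\qquad\sum_x\mu(F_x)\le h\|\cK\|.
\]
For a node $x$ of $J$, let
\[
\Gamma(x)=\{\pi^j(\best(x,\rho)):0\le j<m,\ 0\le\rho\le2r\}.
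\]
This set has at most $\gamma=m(2r+1)$ elements. We first prove that every node $v$ of $J$ has an ancestor $x$ in $J$ with
\begin{equation}\label{eq:witness}
g(v)\in\Gamma(x)\qquad\text{and}\qquad\mu(F_x)\ge p(\pi(v)).
\end{equation}

Let $v_i=\pi^i(v)$. Let $T$ be the union of one shortest $v_i$--$v_{i+1}$ path in $J$ for each $0\le i<m$. If $\pi(v_m)=v_m$, add $B_J(v_m,r)$ to $T$. The set $T$ is connected and contains $v$. Let $x$ be its top, so that $T\subseteq F_x$.

Suppose $x$ is on the path from $v_i$ to $v_{i+1}$, at distance $\rho$ from $v_{i+1}$. Then $v_{i+1}\in B_J(x,\rho)\subseteq B_J(v_i,2r)$, so $\best(x,\rho)=v_{i+1}$. If instead $x$ is in the added ball, then $v_m\in B_J(x,r)\subseteq B_J(v_m,2r)$, so $\best(x,r)=v_m$. In both cases $g(v)\in\Gamma(x)$.

The ranks of $v_0,v_1,\dots$ do not decrease. So for the second part of \eqref{eq:witness} it suffices to find $i\ge1$ with $B_J(v_i,r)\subseteq F_x$. If $\pi(v_m)=v_m$, take $i=m$. Otherwise the ranks of $v_0,\dots,v_m$ increase strictly. For $j\ge i+2$, the node $v_j$ then outranks $\best(v_i,2r)$, so its distance from $v_i$ in $J$ exceeds $2r$. Hence the $w+1$ balls $B_J(v_i,r)$ with $i=1,3,\dots,2w+1$ are disjoint. By (F3), one of them avoids $N(F_x)$. This ball is connected and meets $F_x$, so it lies inside $F_x$. This proves \eqref{eq:witness}.

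Now consider a triple $(K,u,g(v))$, and let $x$ be as in \eqref{eq:witness}. Let $a$ be the top of a $u$--$v$ path of length at most $r$ in $J[K]$. Both $a$ and $x$ are ancestors of $v$, so by (F2) there are two cases.
\begin{itemize}
\item \emph{$x$ is an ancestor of $a$, and hence of $u$.} There are $\|\cK\|$ choices for $(K,u)$, then at most $h$ for $x$, and then at most $\gamma$ for $g(v)$.
\item \emph{$a$ is an ancestor of $x$.} Given $x$, there are at most $\gamma$ choices for $g(v)$ and at most $h$ for $a$. Since $a\in K$ and $u\in B_{J[K]}(a,r)$, there are at most $p(a)$ choices for $(K,u)$. Moreover $a\in B_J(v,2r)$, so $p(a)\le p(\pi(v))\le\mu(F_x)$. Summing over $x$ gives at most $\gamma h^2\|\cK\|$ triples.\qedhere
\end{itemize}
\end{proof}

\subsubsection{Voting for Separators}

A \emph{vote} has four parameters: an induced subgraph $J$ of $I$, a set $Z^*$ of \emph{forbidden} nodes, a radius $r\le2R$, and an integer $t\ge1$. The \emph{voters} are the nodes of $J$ outside $Z^*$. A set $X\not\ni v$ \emph{confines} a voter $v$ if $B_{J-X}(v,r)$ has fewer than $2t$ nodes and avoids $Z^*$.

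Each voter $v$ runs the following recursive procedure, starting from $X=\emptyset$.
\begin{enumerate}[noitemsep]
\item If $X$ confines $v$ or $|X|=w$, return.
\item If $B_{J-X}(v,r)$ meets $Z^*$, let $Q$ consist of one forbidden node nearest to $v$ in $J-X$. Otherwise let $Q$ consist of $2t$ nodes of this ball.
\item Fix a shortest path in $J-X$ from $v$ to each node of $Q$. For each $x\ne v$ that lies on at least $|Q|/(2w)$ of these paths, \emph{nominate} $x$ and recurse on $X\cup\{x\}$.
\end{enumerate}
A node is \emph{elected} if at least $\sqrt t$ distinct voters nominate it.

\begin{lemma}\label{lem:vote}
Each voter nominates at most $h$ nodes, and at most $h\nu/\sqrt t$ nodes are elected. With at most $2h\nu/\sqrt t+t|Z^*|$ exceptions, every voter is confined by a set of at most $w$ elected nodes.
\end{lemma}
\begin{proof}
Each path has at most $r$ nodes other than $v$, so one call nominates at most $2wr$ nodes. The recursion has depth at most $w$, so a voter nominates at most $(2wr+1)^w\le h$ nodes. The bound on elected nodes follows.

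Let $v$ be a voter in a $t$-piece $P$ that avoids $Z^*$. Consider a call in which $X\subseteq N(P)$ and $X$ does not confine $v$. Then $B_{J-X}(v,r)\not\subseteq P$, so $X\ne N(P)$ and $|X|<w$. At least half of $Q$ lies outside $P$, and the paths to these nodes all meet $N(P)\setminus X$. As $|N(P)|\le w$, some node of $N(P)\setminus X$ is nominated. Following such calls, we reach a set $X\subseteq N(P)\subseteq S_t$ that confines $v$ and consists of nominees of $v$.

So an exceptional voter is in $S_t$, or is in a $t$-piece that meets $Z^*$, or has nominated a node of $S_t$ that was not elected. There are at most $|S_t|+t|Z^*|+\sqrt t\,|S_t|$ such voters, and \eqref{eq:heavy} gives the claim.
\end{proof}

\subsubsection{Gathering Neighborhoods}

A \emph{patch} is a set $K$ of at most $n^{\delta/2}$ nodes stored on one machine. Every cluster carries its boundary, so this machine knows $I[K]$. A family of patches is a \emph{path $r$-cover} of $J$ if each path of $J$ with at most $r$ edges lies in some patch. It is a \emph{ball $r$-cover} if each node $v$ of $J$ has a designated \emph{home patch} that contains $B_J(v,r)$. A ball $r$-cover is a path $2r$-cover, and both properties survive the deletion of nodes.

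\begin{lemma}\label{lem:cover}
Let $s=2\tau^6$. In $O(\log R)$ rounds and $O(R^2h^4\nu)$ words we can compute a set $Z$ of $O(Rh\nu/\tau^3)$ nodes that includes all nodes of degree at least $s$, together with a ball $2R$-cover of $I-Z$.
\end{lemma}
\begin{proof}
We run stages $r=1,2,4,\dots,2R$ and write $J=I-Z$ for the current set $Z$. At the start of stage $r$ the following invariant holds:
\begin{itemize}[noitemsep]
\item We have a path $r$-cover $\cK$ of $J$ of size $O(rh^2\nu)$.
\item Every ball of radius $\lceil r/2\rceil$ in $J$ has at most $s$ nodes.
\end{itemize}
For $r=1$, let $Z$ consist of the $O(\nu/s)$ nodes of degree at least $s$, and let $\cK$ consist of the single nodes and the edges of $J$. Each stage has three parts.

\emph{Extending the cover.}
Compute $p$ for the family $\cK$ by summing over patches. Since $\cK$ is a path $r$-cover,
\[
B_J(v,r)=\bigcup_{K\ni v}B_{J[K]}(v,r).
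\]
So we can maximize any node values over all $r$-balls in $O(1)$ rounds, first within each patch and then across patches. Doing this twice gives $\pi$, and $m$ lookups give $g$. Each patch now lists its triples from Lemma~\ref{lem:centers} without repetitions; it has at most $|K|^2\le n^\delta$ of them. Sorting the triples by center yields the sets
\[
K_z=\bigcup_{v:\,g(v)=z}B_J(v,r).
\]
We have $K_z\subseteq B_J(z,(2m+1)r)$, so the invariant gives
\[
|K_z|\le s^{4m+2}\le(2\tau^6)^{14w}\le n^{\delta/2}.
\]
The sets $K_z$ thus form a ball $r$-cover, with $K_{g(v)}$ as the home patch of $v$. By Lemma~\ref{lem:centers}, both the number of triples and the size of this cover are $O(r^2h^4\nu)$.

\emph{Shrinking the cover.}
The home patch of $v$ now determines $|B_J(v,r)|$. This is the value $p(v)$ for the one-member family $\{V(J)\}$. Recompute $\pi$ and $g$ with these values. The home patch of each node $u$ lists the distinct pairs $(u,g(v))$ with $v\in B_J(u,r)$, and sorting gives the sets $K_z$ for the new centers. They are patches for the same reason as before. By Lemma~\ref{lem:centers} applied to $\{V(J)\}$, this ball $r$-cover has size $O(rh^2\nu)$. The bound does not depend on the size of the previous cover, so no loss accumulates over the stages. We discard the older covers.

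\emph{Shrinking the balls.}
Hold a vote in $J$ with $Z^*=\emptyset$, radius $r$, and $t=\tau^6$. Each voter runs its procedure in its home patch. A patch $K$ generates at most $|K|^2$ nominations, and there are at most $h\nu$ in total. Add the elected nodes to $Z$ and delete them from all patches. Then do the same with every node whose $r$-ball still has at least $s=2t$ nodes. By Lemma~\ref{lem:vote}, the set $Z$ grows by at most $3h\nu/\tau^3$.

We now have a ball $r$-cover, and all $r$-balls have fewer than $s$ nodes. This establishes the invariant for $2r$. There are $\log_2R+2$ stages, and each takes $O(1)$ rounds.
\end{proof}

\subsubsection{Creating the Clusters}

Small balls in $I-Z$ do not yet imply small components, because $Z$ may have far more than $w$ nodes and deleting it may increase the diameter. We therefore hold the last vote in $I$ itself, where the bound on $D_w(I)$ applies.

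\begin{proof}[Proof of Lemma~\ref{lem:large}]
Apply Lemma~\ref{lem:cover}. Then hold a vote with $J=I$, $Z^*=Z$, radius $R$, and $t=\tau^2$. To implement it, attach to each node outside $Z$ a list of $w+1$ of its neighbors in $Z$, or all of them if there are fewer. The procedure of a voter $v$ only searches $I-X$ up to radius $R$ or until it first meets $Z$. Until then the search stays in $B_{I-Z}(v,R)$. Since $|X|\le w$, the lists reveal a neighbor in $Z\setminus X$ whenever there is one. So the procedure runs in the home patch of $v$, and a patch $K$ generates $O(|K|^2)$ nominations.

Let $Y_1$ be the set of elected nodes. Call $v\notin Z\cup Y_1$ \emph{settled} if its component in $I-Z-Y_1$ has fewer than $2\tau^2$ nodes and lies in $B_{I-Z}(v,R)$. The home patch can test this, because it contains $B_{I-Z}(v,R+1)$.

Suppose $v\notin Z\cup Y_1$ is confined by a set $X\subseteq Y_1$ with $|X|\le w$. Since $D_w(I)\le R$, the ball $B_{I-X}(v,R)$ is the whole component of $v$ in $I-X$. It has fewer than $2\tau^2$ nodes and avoids $Z$, so it lies in $B_{I-Z}(v,R)$. It also contains the component of $v$ in $I-Z-Y_1$. Hence $v$ is settled.

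Let $Y$ consist of $Z$, $Y_1$, and all other nodes that are not settled. By Lemma~\ref{lem:vote},
\[
|Y|\le(1+\tau^2)|Z|+3h\nu/\tau=O(Rh\nu/\tau).
\]
Every component of $I-Y$ has fewer than $2\tau^2$ nodes and lies in the home patch of each of them. So each node outside $Y$ can learn the smallest identifier in its component. These nodes have degree less than $s$, and we can gather each component with its $O(\tau^8)$ incident edges on one machine. There we compute the set $Y'$ of Lemma~\ref{lem:protrusion} and the components of $I-Y'$.

Sort these components into lists by neighborhood. Cut each list into runs of $\tau$ components, of which only the last may be shorter. The union of a run is a group with fewer than $2\tau^3$ nodes, and there are $O(|Y|+1)+\nu/\tau$ runs. After applying Lemma~\ref{lem:merge} to them, the number of clusters is at most
\[
|Y'|+\kappa\cdot O(|Y|+1+\nu/\tau)=O(Rh\nu/\tau).
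\]
Since $\nu=O(M)$ and $R^2h^4=O(R^c)$, the bounds of the lemma follow.
\end{proof}

\subsection{Number of Layers and Rounds}

\begin{lemma}\label{lem:clustering}
A hierarchical clustering can be computed in $O(\log D_{k-1})$ rounds with $O(n)$ words, without knowing $D_{k-1}$.
\end{lemma}
\begin{proof}
We make attempts with $R=2^{2^i}$ for $i=0,1,\dots$, each starting from the partition into single edges. An attempt succeeds as soon as $M\le n^\delta$. At that point we add the top layer $\{E\}$, whose only cluster is well-linked because its boundary is empty.

If $R^c>\sqrt\tau$, we use only small steps. Then the attempt succeeds after $O(\log n)=O(\log R)$ rounds. Otherwise we make $O(\log R)$ small steps until $M\le n/R^c$, and continue with large steps. We abandon the attempt if any memory or size bound in the proof of Lemma~\ref{lem:large} would be violated. Each completed large step uses $O(n)$ words and multiplies $M$ by $O(\tau^{-1/2})$, so there are $O(1)$ of them. Every attempt thus takes $O(\log R)$ rounds.

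By Lemma~\ref{lem:incidence}, one number $R^*=O(D_{k-1}+1)$ bounds $D_w(I)$ for all partitions that can occur. No attempt with $R\ge R^*$ is abandoned, so the last attempt has $R\le\max\{2,(R^*)^2\}$. As $\log R$ doubles from one attempt to the next, the total time is $O(\log D_{k-1})$.

It remains to select the layers from the successful attempt. Let $c_0\ge2$ be a constant that bounds the number of old clusters in a new cluster in a small step. We keep the initial partition, one partition after every $\lfloor\log_{c_0}n^\delta\rfloor$ small steps, and the partition after the last small step. We also keep the partition after each large step. There are $O(\log n)$ small steps, so we keep $O(1)$ layers, and each cluster has at most $n^\delta$ children. For the parent pointers, each cluster of the most recently kept layer tracks the current cluster containing it, at the cost of one lookup per step. All clusters are well-linked, and Lemma~\ref{lem:wl}(a) bounds their boundaries.
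\end{proof}

\section{Solving DP Problems}

The two passes are as in \cite{Gupta23}. Together with Lemma~\ref{lem:clustering}, they prove Theorem~\ref{thm:main}.

\subsection{From Bottom to Top}

Copy the input of each vertex to its incident edges, and compute the tables of $\cP_0$ by rule~1 of Definition~\ref{def:dp}. Suppose the tables of $\cP_i$ are known. The children of a cluster of $\cP_{i+1}$ occupy $O(n^\delta)$ words, so sorting by parent brings them to one machine, which applies rule~2. After $L=O(1)$ iterations all tables are known. They occupy $O(n)$ words in total.

\subsection{From Top to Bottom}

Rule~3 gives the label of $E$. Suppose the labels of $\cP_{i+1}$ are known. Send each label to the machine that holds the children of its cluster, and apply rule~4 there. After $L$ iterations the single edges are labeled. Each iteration of either pass takes $O(1)$ rounds.

\section{Further Applications}\label{sec:applications}

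To specify a DP problem, it is enough to give rules~2 and~4 for a disjoint union $A=A_1\cup A_2$ in which all three boundaries have size at most $2b$. Indeed, the boundaries of a cluster and of its children determine $\lambda$ on all unions of children. A machine can therefore arrange the children in a binary tree by Lemma~\ref{lem:wl}(d) and apply the binary rules along that tree.

\subsection{Monadic Second-Order Optimization}

Fix an MSO formula $\varphi(X_1,\dots,X_j)$. It may quantify over vertices, edges, and sets of either, and it may refer to finitely many input colors. An \emph{assignment on $A$} is a choice of the sets $X_i$ within $G_A$. We use the composition theorem behind Courcelle's theorem \cite{Courcelle90,ALS91,CE12} in the following form. Each assignment on a set $A$ with $\lambda(A)\le2b$ has a \emph{type}, taken from a finite set that depends only on $\varphi$ and $b$, such that:
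\begin{itemize}[noitemsep]
\item The type is computable from $G_A$, the assignment, and $\partial A$ ordered by identifiers. It determines the assignment on $\partial A$.
\item For a disjoint union $A=A_1\cup A_2$ of such sets, the type on $A$ is determined by the types of the two restrictions and the three boundaries.
\item For $A=E$, the type determines whether $\varphi$ holds.
\end{itemize}

\begin{corollary}\label{cor:mso}
Fix $k$ and $\varphi$. Let $G$ have treewidth at most $k$, and let each vertex and edge have an $O(\log n)$-bit integer weight for each $X_i$. In $O(\log D_{k-1})$ deterministic rounds and $O(n)$ words we can find a satisfying assignment of maximum total weight, or report that none exists.
\end{corollary}
\begin{proof}
We charge the weights of a vertex to its loop, so that weights add up over disjoint edge sets. For each type, the table of $A$ holds the largest weight of an assignment of that type, or $-\infty$ if there is none. Two tables are combined by going through all pairs of types that agree on the shared boundary vertices.

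The label of $E$ is an accepting type of largest finite weight; if there is none, we report this. The label of $A$ is passed down as a pair of types that attains its table entry. A single edge outputs a best assignment of the type it receives. These choices agree on shared vertices and together attain the optimum.
\end{proof}

Negating the weights handles minimization. This covers the optimization and decision problems listed in the introduction.

\subsection{Constructing Optimal Tree Decompositions}

\begin{lemma}\label{lem:list}
Let $\psi(x,y)$ be a fixed MSO formula such that each vertex or edge $x$ has at most $j=O(1)$ answers $y$. Listing the answers for all $x$ is a DP problem.
\end{lemma}
\begin{proof}
Represent vertices by their loops, and treat $x$ and $y$ as singleton edge sets $X$ and $Y$. The table of $A$ holds the type of the empty assignment. For each type, it also holds the $j$ smallest edges $y\in A$ for which $(X,Y)=(\emptyset,\{y\})$ has that type, or all such edges if there are fewer. By the composition theorem, the table of a disjoint union is computable from the tables of its two parts.

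The label of $A$ is the table of $E\setminus A$, which has the same boundary. If $A=A_1\cup A_2$, then $E\setminus A_1=(E\setminus A)\cup A_2$, so the same rule passes labels down. At a single edge $x$, combine each type in the label with the assignment $(\{x\},\emptyset)$. If the result is accepting, then all edges $y\ne x$ of that type are answers. There are then at most $j$ of them, so all of them are stored. The case $y=x$ is tested using the type of the empty assignment on $E\setminus\{x\}$.
\end{proof}

\begin{corollary}
For fixed $k$, an optimum-width tree decomposition of a graph of treewidth at most $k$ can be computed deterministically in $O(\log D_{k-1})$ rounds with $O(n)$ words.
\end{corollary}
\begin{proof}
Boja\'nczyk and Pilipczuk \cite{BP17} construct an MSO transduction that has an output on every graph of treewidth at most $k$, and whose every output equips the graph with a tree decomposition of optimum width. In the usual normal form \cite{CE12}, this means the following. There is an MSO formula $\chi(\bar X)$ that is satisfiable in every such graph. For any satisfying assignment $\bar X$, the nodes of the decomposition are pairs $(x,i)$, where $x$ is a vertex or edge and $i$ is from a fixed finite set. Fixed MSO formulas with parameters $\bar X$ say which pairs are nodes, which pair is the parent of which, and which vertices are in each bag.

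Find $\bar X$ by Corollary~\ref{cor:mso} and treat it as a coloring of the input. Each node has at most one parent and at most $k+1$ vertices in its bag. So $O(1)$ applications of Lemma~\ref{lem:list} list all nodes, parents, and bags. If the decomposition is a forest, attach all other roots to one of its roots.
\end{proof}

\section{Conditional Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose such an algorithm exists, and let $C$ be one $n$-cycle or two $n/2$-cycles. Delete one edge of $C$. Consider $n$ graphs $H$: the resulting graph itself, and for each of its edges, the graph in which that edge is subdivided once. In each $H$, give every vertex its degree as weight. Obtain $H^+$ by adding $k-1$ vertices of weight zero, adjacent to each other and to all of $H$. With polynomially many machines, all these instances are built in $O(1)$ rounds.

The weight of an independent set of $H^+$ is the number of edges of $H$ that it covers. So there is an independent set of weight $|E(H)|$ exactly if $H$ is bipartite.

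If $C$ is one cycle, then every $H$ is a path, so it is bipartite and $H^+$ has treewidth at most $k$. Deleting at most $k-2$ vertices leaves a universal vertex, so $D_{k-2}(H^+)\le2$. If $C$ consists of two cycles, then one of them survives the edge deletion. It is odd either before or after a subdivision, so some $H$ is not bipartite.

Run the algorithm on all graphs $H^+$ in parallel, with $O(\log n)$ independent copies each if it is randomized. Stop any run that would exceed its time or memory bound, as may happen on inputs outside the promise. Answer ``one cycle'' if for every $H$ some run returns an independent set of weight $|E(H)|$; sorting checks this in $O(1)$ rounds. For one cycle the test passes with high probability, and for two cycles it never passes. This takes $o(\log n)$ rounds and contradicts the conjecture.
\end{proof}

Since DP problems take $O(1)$ rounds given a hierarchical clustering, the same conditional lower bound holds for computing the clustering.

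\section{Conclusions}

For every constant $k$, graphs of treewidth at most $k$ have a hierarchical clustering that supports constant-round dynamic programming, and it can be found deterministically in $O(\log D_{k-1})$ rounds with linear memory. Under the $2$-cycle conjecture, neither the logarithm nor the index $k-1$ can be improved in general.

Our hidden constants grow quickly with $k$, and we make no claim for treewidth that grows with $n$. Tables for independent set still fit on one machine when $k$ is a small multiple of $\log n$. Can a clustering be found in $O(\log D_{k-1}+\log k)$ rounds in that range, with $2^{O(k)}n$ words in total?

\end{document}
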